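# Exchange-Based Regret Analysis of MPC in LTV Systems with General Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Hu, Sun, Shi, Qu and Wierman proved that model predictive control (MPC) with window $k$ is input-to-state stable, has dynamic regret $O(\lambda^kT)$, and, with a zero terminal constraint, has competitive ratio $1+O(\lambda^k)$. They require strongly convex and smooth costs. We remove both requirements and allow any terminal cost. The factor $\lambda^k$ becomes an explicit rate $\mathcal R(k)$, computed from the moduli of convexity and smoothness of the costs. This rate is tight for every pair of moduli, up to constant factors in $\mathcal R$ and in $k$. It is exponential exactly for well-conditioned costs, and it tends to zero exactly when the costs are uniformly convex or uniformly smooth. The best rate over all online controllers is $\mathcal R(k)/k$.

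## 1. Optimal Control: Problem Statement

We study the linear time-varying (LTV) system and objective

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \mathcal J=\sum_{t=0}^{T-1}\ell_t(z_t),\qquad z_t:=(x_{t+1},u_t).$$

We call $z_t$ the $t$-th *stage* of a trajectory. The model of Lin et al. [1] is the case $\ell_t(x,u)=f_{t+1}(x)+c_{t+1}(u)$.

Put $\vartheta_t=(A_t,B_t,w_t,\ell_t)$. An online controller with window $k\le T$ chooses $u_t$ knowing $x_0$ and $\vartheta_0,\dots,\vartheta_{t+k-1}$. The offline optimum OPT knows all the data. The *dynamic regret* of a controller ALG is $\mathcal J(\mathrm{ALG})-\mathcal J(\mathrm{OPT})$. Its *competitive ratio* is the worst-case quotient of these two costs.

## 2. Optimal Control: Earlier Work and New Results

Earlier guarantees fall into three groups.

- **Well-conditioned costs.** Exponentially small regret is known for linear-quadratic problems [3, 4], where [4] obtains the square of the sensitivity rate. The extension to LTV systems and non-quadratic costs is [1], and an exponential lower bound appears in [5]. The framework of [2] adds prediction errors, constraints and nonlinear dynamics. It needs smooth costs and a decaying perturbation bound.
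- **Online optimization with switching costs.** Without curvature, the ratio of MPC need not tend to one [6]. Averaged or randomized controllers achieve $1+O(1/k)$ [6, 7].
- **Economic MPC.** Near-optimality follows from turnpike properties together with continuity or controllability assumptions [8, 9].

We ask how standard MPC performs *between* well-conditioned costs and merely convex ones, and we answer this for the whole range.

1. Theorem 6 proves stability, regret and competitive ratio bounds for arbitrary moduli of convexity and smoothness. Theorem 10 gives matching lower bounds.
2. Theorems 7 and 10 identify the minimax rate. In every polynomial regime, MPC is worse than the best controller by a factor of order $k$.
3. The exponential guarantee of [1] also becomes stronger:
   - Curvature is needed only on recurring runs of $d+1$ stages, where $d$ is the controllability index.
   - The competitive ratio bound holds for every terminal cost, including none.
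   - With the zero terminal constraint, every window $k\ge d$ works.
   - Under the assumptions of [1], $\lambda^k$ improves to $\lambda^{2k}$ with the same $\lambda$ (Corollary 9).

Several tools are borrowed. The decomposition of regret into per-step losses is standard; see [2, 4]. Lemma 3 uses Widman's hole-filling argument [12], and Lemma 4 is a Lyapunov argument of the usual MPC kind. The cutoff in Section 8 is in the spirit of Caccioppoli's inequality. Applying several inputs of each plan is the multi-step MPC of [10, 11].

## 3. Model Predictive Control

A *terminal cost* is a lower semicontinuous function $F$ with values in $[0,\infty]$ and $F(0)=0$. At each time $t<T-k$, the controller $\mathsf{MPC}_k$ computes a *plan* $y^t$ from $x_t$ that minimizes

$$\sum_{i=t}^{t+k-1}\ell_i(y_i)+F(\text{state of $y$ at time }t+k),$$

and applies its first input. At time $T-k$ it applies an optimal remainder, computed with no terminal cost. This is the controller of [1]. Ties may be broken arbitrarily.

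The multi-step variant $\mathsf{MMPC}_k$ applies the first $\lfloor k/2\rfloor$ inputs of a plan before planning again. At the first planning time with $t+k\ge T$, it applies an optimal remainder.

## 4. Preliminaries

### Assumptions on the costs and the system

**Assumption 1 (growth).** Each $\ell_t$ is convex. For some $s\ge1$, $L\ge1$ and offsets $o_t\ge0$,

$$L^{-1}(\|z\|^s+o_t)\le \ell_t(z)\le L(\|z\|^s+o_t).$$

**Assumption 2 (controllability).** We have $\|A_t\|,\|B_t\|\le L$. For some $d\ge1$ and $\sigma>0$, the matrices

$$\mathcal M_t=[A_{t+d-1}\cdots A_{t+1}B_t,\ \dots,\ B_{t+d-1}]$$

satisfy $\mathcal M_t\mathcal M_t^\top\succeq\sigma^2I$ for $0\le t\le T-d$.

We measure curvature by the second difference

$$S_t(m;v)=\ell_t(m+v)+\ell_t(m-v)-2\ell_t(m).$$

As a function of $v$, it is convex, even, nonnegative and zero at the origin.

A *pair of moduli* consists of continuous functions $\varphi,\psi:[0,1]\to[0,\infty)$ that vanish at $0$ and satisfy:

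- $\varphi(a)/a^2$ and $\psi(a)/a$ are nondecreasing;
- $\psi(a)/a^2$ is nonincreasing;
- $\varphi(1)\le1\le\psi(1)$.

These are the normalizations familiar from the geometry of normed spaces. They imply $\varphi(a)\le a^2\le\psi(a)$. Stage $t$ is *regular* if

$$R^s\varphi(\|v\|/R)\le S_t(m;v)\le R^s\psi(\|v\|/R)\tag{1}$$

whenever $R>0$ and $R\ge\max\{\|m\|,\|v\|,o_t^{1/s}\}$.

**Assumption 3 (recurring curvature).** For some $g\ge d+1$, any $g$ consecutive stages contain $d+1$ consecutive regular stages.

The choice $\varphi=0$ is allowed, and so is a linear $\psi$. Well-conditioned costs satisfy Assumptions 1 and 3 with $s=2$, $o_t=0$, $g=d+1$ and quadratic moduli. We need neither differentiability nor a bound on $B_t^\dagger$.

Unless stated otherwise, constants $c,C,\rho,k_0,k_1$ depend only on $s,L,d,\sigma,g,\psi(1)$. They never depend on $k$, $T$ or $F$. The value of $C$ may change from line to line.

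### The rate function

For $i\ge0$, define

$$a_i=\max\{a\in[0,1]:\varphi(a)\le4^{-i}\},\qquad b_i=\psi^{-1}(4^{-i}),\qquad n_i=\frac{a_i}{b_i},\qquad \Phi_i=n_i4^{-i}.$$

Roughly, $n_i$ is the number of steps needed to remove a discrepancy of size $a_i$ at a cost of $4^{-i}$ per step. Put $N_0=0$ and $N_i=n_1+\dots+n_i$. For real $k\ge0$, set

$$I(k)=\max\{i:N_i\le k\},\qquad \mathcal R(k)=\Phi_{I(k)}.$$

The monotonicity conditions give

$$b_i\le2^{-i}\le a_i,\qquad \tfrac12a_i\le a_{i+1}\le a_i,\qquad \tfrac14b_i\le b_{i+1}\le\tfrac12b_i.\tag{2}$$

Hence $1\le n_i\le n_{i+1}\le4n_i$, and $\mathcal R$ is nonincreasing. Rescaling the moduli or their arguments by constants changes every $n_i$ by a bounded factor. It therefore changes $\mathcal R$ only by constant factors in its value and its argument.

| $\varphi(a)$ | $\psi(a)$ | order of $n_i$ | $\mathcal R(k)$ |
|---|---|---|---|
| $a^2$ | $a^2$ | $1$ | $e^{-\Theta(k)}$ |
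| $a^2/\log^{2\alpha}(e/a)$ | $a^2$ | $i^\alpha$ | $e^{-\Theta(k^{1/(1+\alpha)})}$ |
| $a^p$ | $a^q$ | $4^{i/r}$ | $\Theta(k^{1-r})$ |
| $0$ | $a^q$ | $4^{i/q}$ | $\Theta(k^{1-q})$ |

Here $\alpha>0$ and $1\le q\le2\le p$. In the third row, $q<p$ and $1/r=1/q-1/p$.

Three examples lie outside the scope of [1].

- The quartic cost $\|z\|_4^4$ has $(p,q)=(4,2)$ and rate $k^{-3}$.
- The sparse-input cost $\|z\|^2+\|u\|_1+1$ has $(p,q)=(2,1)$ and rate $1/k$.
- The zone cost $\operatorname{dist}(x,Z)^2+\|u\|^2+1$, with $Z$ compact and convex, has $\varphi=0$, $q=2$ and rate $1/k$.

In the last two examples $o_t=1$. The added constant does not affect the regret.

**Proposition 1.** *The rate $\mathcal R$ decays exponentially if and only if $\inf_{a>0}\varphi(a)/a^2>0$ and $\sup_{a>0}\psi(a)/a^2<\infty$. It tends to zero if and only if $\varphi>0$ on $(0,1]$ or $\psi(a)/a\to0$ as $a\to0$.*

*Proof.* Write $n_i=(2^ia_i)(2^{-i}/b_i)$. By (2), both factors are nondecreasing and at least one. They are bounded exactly under the two stated conditions, and then $I(k)=\Theta(k)$ and the decay is exponential. Otherwise $n_i\to\infty$, so $I(k)=o(k)$ and $\mathcal R(k)\ge4^{-o(k)}$. The second claim follows from $\Phi_i=a_i\cdot\psi(b_i)/b_i$. ∎

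### Structure of the proof

Under our assumptions, optimal trajectories need not be unique, and two of them need not approach each other. We therefore compare costs and do not use a perturbation bound.

Section 5 bounds the size of plans without using curvature. Section 6 states a bound on the loss of one plan, and Section 7 deduces the main theorem. Section 8 proves the loss bound by exchanging the tails of two optimal trajectories. Section 9 proves the lower bounds.

## 5. What Do Growth and Controllability Imply?

Write $X_t=\|x_t\|^s$ and $W_t=\|w_t\|^s+o_t$.

**Lemma 2 (steering).** *Let $\beta-\alpha\ge d$. Any state $x$ at time $\alpha$ can be joined to any state $x'$ at time $\beta$ by a trajectory with*

$$\sum_{i=\alpha}^{\beta-1}\|z_i\|^s\le C\Big(\|x\|^s+\|x'\|^s+\sum_{i=\alpha}^{\beta-1}\|w_i\|^s\Big).$$

*Proof.* Split the interval into pieces with lengths in $[d,2d)$, and prescribe the state $0$ at interior junctions. On each piece, use zero input until its last $d$ steps. Then use the least-norm input that reaches the prescribed endpoint. By Assumption 2, each stage is a bounded linear function of the endpoints and disturbances of its piece. ∎

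**Lemma 3 (size of a plan).** *There is $\rho\in(0,1)$ with the following property. Let $y$ be optimal from $x_t$ on stages $t,\dots,e-1$, for any terminal cost, where $e-t\ge d$. Then*

$$\ell_i(y_i)\le C\big(\rho^{i-t}X_t+\widehat W_i\big),\qquad \widehat W_i:=\sum_{j=0}^{T-1}\rho^{|i-j|}W_j .$$

*Proof.* Fix $i$. Let $E(n)$ be the cost of $y$ on its stages $j$ with $|j-i|\le n$. For $n\ge d$, put $\alpha=\max\{t,i-n\}$ and $\beta=\min\{e,i+n+1\}$, so that $\beta-\alpha\ge d$.

Replace $y$ between times $\alpha$ and $\beta$ by the trajectory of Lemma 2. Keep the state at time $\beta$ if $\beta<e$. If $\beta=e$, end at $0$, which minimizes the terminal cost.

If $\alpha>t$, the state at time $\alpha$ belongs to stage $i-n-1$. If $\beta<e$, the state at time $\beta$ belongs to stage $i+n$. Optimality and Assumption 1 therefore give

$$E(n-1)\le E(n)\le C_0\big(E(n+1)-E(n-1)+Q(n)\big),$$

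where $Q(n)=\mathbf 1_{\{n\ge i-t\}}X_t+\sum_{|j-i|\le n}W_j$.

With $\rho^2=C_0/(1+C_0)$, this yields $E(n-1)\le\rho^2E(n+1)+Q(n)$. Since $E$ is bounded, iteration gives

$$\ell_i(y_i)\le E(d-1)\le\sum_{l\ge0}\rho^{2l}Q(d+2l).$$

Summing the geometric series proves the claim. ∎

We will often use $\widehat W_i\le\rho^{-|i-j|}\widehat W_j$ and $\sum_i\widehat W_i\le C\sum_jW_j$.

**Lemma 4 (closed-loop stability).** *There are $k_0$ and $\bar\rho\in(0,1)$ with the following property. Suppose that $k\ge k_0$, or that $k\ge d$ and $F$ is the indicator of the origin. Then $\mathsf{MPC}_k$ satisfies*

$$X_t\le C\Big(\bar\rho^{\,t}X_0+\sum_j\bar\rho^{\,|t-j|}W_j\Big).\tag{3}$$

We call such pairs $(k,F)$ *admissible*.

*Proof.* Let $z_t=y^t_t$ be the closed-loop stage. We find numbers $0\le U_t\le C(X_t+\widehat W_t)$, for $t<T-k$, such that

$$\ell_t(z_t)+U_{t+1}\le U_t+\frac{X_t}{2L}+C\widehat W_t\qquad(t+1<T-k).\tag{4}$$

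*Long windows.* Let $d<n<k$, and let $U_t$ be the cost of the first $n$ stages of $y^t$. The plan $y^{t+1}$ is optimal between its states at times $t+1$ and $t+n+1$. A competitor follows $y^t$ through stage $t+n-d$, and then steers to the required endpoint. Lemmas 2 and 3 give

$$U_{t+1}\le U_t-\ell_t(z_t)+C\big(\rho^n(X_t+X_{t+1})+\widehat W_{t+n}\big),$$

with $C$ independent of $n$. Lemma 3 also gives $X_{t+1}\le C(X_t+\widehat W_t)$. Fixing a large enough $n$ proves (4), and Lemma 3 bounds $U_t$. Set $k_0=n+1$.

*Indicator terminal cost and $d\le k<k_0$.* Let $U_t$ be the full cost of $y^t$, which Lemma 3 again bounds. Delete the first stage of $y^t$ and append the zero stage. The result would be feasible at time $t+1$ if $w_{t+k}$ were zero.

By Lemma 2, adding a correction $\zeta$ on the last $d$ stages restores feasibility, with $\sum_i\|\zeta_i\|^s\le C\|w_{t+k}\|^s$. For $0<\delta<1$, convexity and Assumption 1 give

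$$\ell_i(z+\zeta_i)\le(1-\delta)\ell_i(z)+\delta\ell_i(z+\zeta_i/\delta)\le(1+C\delta)\ell_i(z)+C\delta^{1-s}\|\zeta_i\|^s.$$

Hence $U_{t+1}\le(1+C\delta)(U_t-\ell_t(z_t))+C\delta^{1-s}W_{t+k}$. Fixing a small enough $\delta$ proves (4).

*Conclusion.* Put $Y_t=U_t+X_t/L$. Since $X_{t+1}\le L\ell_t(z_t)$ and $Y_t\le C(X_t+\widehat W_t)$, inequality (4) gives

$$Y_{t+1}\le Y_t-\frac{X_t}{2L}+C\widehat W_t\le(1-c)Y_t+C\widehat W_t.$$

Iterating proves (3) for $t<T-k$, with a fixed $\bar\rho\in(\max\{\rho,1-c\},1)$. Lemma 3, applied to the plans made at times $T-k-1$ and $T-k$, covers the remaining times. ∎

## 6. How Much Does One Plan Lose?

Let $V_t(x)$ be the offline optimal cost from state $x$ at time $t$. Let $y$ be the plan made at a time $t<T-k$, and let $x'$ be its state at time $t+h$. The loss from applying its first $h$ inputs is

$$\Lambda_t^h=\sum_{i=t}^{t+h-1}\ell_i(y_i)+V_{t+h}(x')-V_t(x_t).$$

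The final optimal remainder loses nothing. By telescoping, the regret equals the sum of these losses over the planning times.

**Lemma 5 (loss bound).** *Let $k\ge16g$. There are weights $\gamma_1,\dots,\gamma_{2N}\ge0$, independent of $t$, with $2Ng\le k/4$ and $\sum_l\gamma_l\le C\mathcal R(ck)$, such that*

$$\Lambda_t^h\le C\sum_{l=1}^{2N}\gamma_l\big(\rho^{\tau-t}X_t+\widehat W_{\tau+lg}\big)$$

*for all integers $h,\tau$ with $1\le h\le k/2$ and $t+h\le\tau\le t+3k/4$.*

The proof is in Section 8.

## 7. Putting the Pieces Together

**Theorem 6 (Main Theorem).** *Under Assumptions 1–3, for every admissible $(k,F)$:*

1. *$\mathsf{MPC}_k$ is input-to-state stable, in the sense of (3).*
2. *Its dynamic regret is at most*
$$C\,\mathcal R(ck)\Big(\|x_0\|^s+\sum_{t=0}^{T-1}(\|w_t\|^s+o_t)\Big).$$
*For bounded $x_0$, $w_t$ and $o_t$, this is $O(\mathcal R(ck)\,T)$.*
3. *Its competitive ratio is at most $1+C\,\mathcal R(ck)$.*

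*Proof.* Part 1 is Lemma 4. It implies $\sum_tX_t\le C(X_0+\sum_tW_t)$.

For $k\ge16g$, apply Lemma 5 with $h=1$ and $\tau=t+1$. Summing over $t$ bounds the regret by

$$C\Big(\sum_l\gamma_l\Big)\Big(\sum_tX_t+\sum_i\widehat W_i\Big)\le C\mathcal R(ck)\Big(X_0+\sum_tW_t\Big).$$

For $k<16g$, we may assume $c\le1/(16g)$, so that $\mathcal R(ck)=n_0\ge1$. Lemmas 3 and 4 bound the entire cost of $\mathsf{MPC}_k$ by $C(X_0+\sum_tW_t)$. This proves part 2.

For part 3, replace $(x_0,w_0)$ by $(0,A_0x_0+w_0)$. No plan or cost changes. Along OPT we have $w_t=x^*_{t+1}-A_tx^*_t-B_tu_t^*$, so Assumption 1 gives $\sum_tW_t\le C\mathcal J(\mathrm{OPT})$. Now apply part 2. ∎

**Theorem 7 (multi-step MPC).** *For $k\ge k_1$ and any terminal cost, $\mathsf{MMPC}_k$ satisfies parts 2 and 3 of Theorem 6 with $\mathcal R(ck)/k$ in place of $\mathcal R(ck)$.*

*Proof.* Let $h=\lfloor k/2\rfloor$. Lemma 5 allows at least $k/4$ values of $\tau$. Averaging over them gives

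$$\Lambda^h_t\le \frac{C\mathcal R(ck)}{k}\Big(X_t+\sum_{i=t}^{t+k}\widehat W_i\Big).$$

Each $\widehat W_i$ occurs for a bounded number of planning times. By Lemma 3, $X_{t+h}\le C\rho^hX_t+C\widehat W_{t+h}$, and $C\rho^h\le1/2$ for large $k$. So the sum of $X_t$ over planning times is at most $C(X_0+\sum_jW_j)$. This proves the regret bound, and the ratio follows as before. ∎

## 8. Proof of the Loss Bound

### Step 1: Exchange the tails of two optimal trajectories

Let $y$ be the plan at time $t$, and let $y^*$ be an offline optimal trajectory from $x_t$. On the window, put

$$m=\tfrac12(y+y^*),\qquad \Delta=\tfrac12(y-y^*),\qquad S_i(v)=S_i(m_i;v).$$

Call a trajectory *homogeneous* if it obeys the dynamics with $w=0$. Then $\Delta$ is homogeneous. Denote its state at time $i$ by $\Delta x_i$.

**Lemma 8 (exchange inequality).** *Let $v$ be a homogeneous trajectory from $\Delta x_{t+h}$ at time $t+h$ to $-\Delta x_{t+k}$ at time $t+k$. Then*

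$$\Lambda_t^h\le\sum_{i=t+h}^{t+k-1}\big(S_i(v_i)-S_i(\Delta_i)\big).$$

*Proof.* The trajectory $m+v$ starts on $y$ and ends on $y^*$. Continuing it along $y^*$ bounds $V_{t+h}$ from above, so

$$\Lambda_t^h\le\sum_{i=t}^{t+h-1}\big(\ell_i(y_i)-\ell_i(y_i^*)\big)+\sum_{i=t+h}^{t+k-1}\big(\ell_i(m_i+v_i)-\ell_i(y_i^*)\big).$$

The trajectory $m-v$ starts on $y^*$ and ends on $y$. Following $y^*$ for $h$ stages and then $m-v$ gives a plan with the same terminal state as $y$. By optimality of $y$, the first sum above is at most

$$\sum_{i=t+h}^{t+k-1}\big(\ell_i(m_i-v_i)-\ell_i(y_i)\big).$$

Combining the two bounds proves the lemma. ∎

The terminal cost has cancelled, which is why it can be arbitrary.

### Step 2: Spread the exchange over many blocks

Take $\varepsilon_1=1$ and $\varepsilon_2,\dots,\varepsilon_N\in(0,1)$, to be chosen in Step 3. Define $\eta_N=1$ and $\eta_{j-1}=(1-\varepsilon_j)\eta_j$, so that $\eta_0=0$. The multipliers

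$$\theta_j=1-\eta_j,\qquad\theta_{2N-j}=-(1-\eta_j)\qquad(0\le j\le N)$$

decrease from $1$ to $-1$.

Starting at stage $\tau$, take $2N$ consecutive groups of $g$ stages. In group $l$, choose a *block* of $d+1$ consecutive regular stages. We construct a homogeneous $v$ that passes from $\theta_{l-1}\Delta$ to $\theta_l\Delta$ during block $l$.

Outside the blocks, $v_i=\theta\Delta_i$ with $|\theta|\le1$. Convexity and evenness give $S_i(v_i)\le S_i(\Delta_i)$ there.

On a block, let $\Gamma$ be the homogeneous trajectory that equals $\Delta$ on the first stage and then steers to $0$ in $d$ steps. By Lemma 2, there is a constant $K\ge1$ with

$$\|\Gamma_i\|,\ \|\Delta_i-\Gamma_i\|\le K\max_{i'\in\text{block}}\|\Delta_{i'}\|.$$

On block $l$, set $v=\theta_l\Delta+(\theta_{l-1}-\theta_l)\Gamma$. This has the required endpoints. With $j=\min\{l,2N+1-l\}$, it reads

$$v=\begin{cases}(1-\eta_j)\Delta+\eta_j\,\varepsilon_j\Gamma,& l\le N,\\ -\big[(1-\eta_j)\Delta+\eta_j\,\varepsilon_j(\Delta-\Gamma)\big],& l>N.\end{cases}$$

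Let $R_l$ be $K$ times the largest of $\|y_i\|$, $\|y^*_i\|$ and $o_i^{1/s}$ on the block. If $R_l=0$, the block contributes nothing. Otherwise put $\delta=\max_i\|\Delta_i\|/R_l\le1/K$. Convexity, evenness and (1) give

$$\sum_{i\in\text{block }l}\big(S_i(v_i)-S_i(\Delta_i)\big)\le\eta_jR_l^s\big[(d+1)\psi(K\varepsilon_j\delta)-\varphi(\delta)\big].\tag{5}$$

Lemma 3 applies to both $y$ and $y^*$, so

$$R_l^s\le C\big(\rho^{\tau-t}X_t+\widehat W_{\tau+lg}\big).\tag{6}$$

### Step 3: Choose the speed of the exchange

Put $M=(d+1)K$. We claim that if $\varepsilon_j=1/(Mn_i)$, the bracket in (5) is at most $4^{-i}$. Since $\psi(a)/a$ is nondecreasing, the bracket is at most $\psi(\delta/n_i)-\varphi(\delta)$.

- If $\delta\le a_i$, this is at most $\psi(b_i)=4^{-i}$.
- If $\delta>a_i$, then $\varphi(a_i)=4^{-i}$, and $\psi(\delta/n_i)\le(\delta/a_i)^24^{-i}\le\varphi(\delta)$.

Let $c=1/(64Mg)$ and $I=I(ck)$. After $\varepsilon_1=1$, list the levels $i=1,\dots,I$ in order. Level $i$ consists of $\lceil3Mn_i\rceil\le4Mn_i$ copies of $1/(Mn_i)$. Then $N\le1+4Mck$, so $2Ng\le k/4$ and all blocks lie in the window.

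The product of the factors $1-\varepsilon_j$ over one level is at most $e^{-3}<1/8$. Hence $\eta_j\le8^{i-I}$ on level $i$, and $\eta_1\le8^{-I}$.

Set $\gamma_l=\eta_j4^{-i}$ when $j$ is on level $i$, and $\gamma_l=(d+1)\psi(1)\eta_1$ when $j=1$. Then

$$\sum_l\gamma_l\le C8^{-I}+C\sum_{i=1}^In_i8^{i-I}4^{-i}\le Cn_I4^{-I}=C\mathcal R(ck).$$

Together with Lemma 8, (5) and (6), this proves Lemma 5. ∎

### A by-product for well-conditioned costs

Theorem 3.3 of [1] gives constants $C$ and $\lambda<1$ with the following property, under the assumptions of that paper. Take two trajectories of length $p\ge d$, each optimal between its endpoints, with the same initial state and disturbances. If their terminal states are $x'$ and $x''$, their states at step $h$ differ by at most $C\lambda^{p-h}\|x'-x''\|$.

**Corollary 9.** *Suppose the assumptions of [1] hold, with all costs well-conditioned. For admissible $(k,F)$ with $k>d$, parts 2 and 3 of Theorem 6 hold with $\lambda^{2k}$ in place of $\mathcal R(ck)$. The constants may depend on the parameters of [1].*

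*Proof.* In Lemma 8 take $h=1$. Steer from $\Delta x_{t+1}$ to $-\Delta x_{t+d+1}$, and follow $-\Delta$ afterwards. Smoothness, the cited bound and Lemma 3 give

$$\Lambda^1_t\le C\big(\|\Delta x_{t+1}\|^2+\|\Delta x_{t+d+1}\|^2\big)\le C\lambda^{2k}\|\Delta x_{t+k}\|^2\le C\lambda^{2k}(X_t+\widehat W_{t+k}).$$

Sum over $t$ as in Theorem 6. ∎

## 9. Can the Rate Be Improved?

Fix any pair of moduli, and put $\Psi=\psi(1)$ and $\kappa=1/40$. In this section, constants depend only on the moduli.

Let $\mathcal C$ be the class of scalar instances with $x_0=0$ and $|w_t|\le12$ that satisfy Assumptions 1 and 2 with $s=2$, $o_t=0$, $L=6$ and $d=\sigma=1$, and whose stages are all regular for

$$\tilde\varphi(a)=\frac{\kappa^2}{\Psi}\varphi(a/32),\qquad\tilde\psi(a)=5\psi(a).$$

These moduli are constant rescalings of $\varphi$ and $\psi$. So Theorems 6 and 7 apply on $\mathcal C$ with the rate $\mathcal R$ of $(\varphi,\psi)$.

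**Theorem 10 (matching lower bounds).** *Let $k\ge1$ and $T\ge Ck$.*

1. *There is an instance in $\mathcal C$ on which $\mathsf{MPC}_k$ has regret at least $c\,\mathcal R(Ck)\,T$, for every convex terminal cost $F$.*
2. *Every online controller with window $k$, possibly randomized, has expected regret at least $c\,\mathcal R(Ck)\,T/k$ on some instance in $\mathcal C$.*

*These instances have $\mathcal J(\mathrm{OPT})\le CT$. The competitive ratios are therefore at least $1+c\,\mathcal R(Ck)$ and $1+c\,\mathcal R(Ck)/k$, respectively.*

### Step 1: Construct the costs

Let $P$ be even and convex, with $P(0)=P'(0)=0$ and

$$P''(x)=\frac{\kappa^2\varphi(|x|)}{\Psi x^2}\quad(0<|x|<\tfrac12),\qquad P''(x)=1\quad(|x|\ge\tfrac12).$$

Put $\chi(x)=\psi(x)/(2\Psi x)$. This function is nondecreasing, $\chi(x)/x$ is nonincreasing, and $\frac14\le\chi(\frac12)\le\chi(1)=\frac12$. For $\beta\in[0,\frac14]$, let $H_\beta$ be even and convex, with $H_\beta(0)=0$ and

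$$H_\beta'(x)=\min\{\chi(x),\beta\}\quad(0<x\le\tfrac12),\qquad H'_\beta(x)=\beta\quad(x\ge\tfrac12).$$

Write $\chi_i=\chi(b_i)$ and $\iota_i=\kappa^2\chi_i/n_i$. Then $a_i\chi_i=\Phi_i/(2\Psi)$. We need two facts:

$$\xi\le a_i/2\ \Longrightarrow\ P'(\xi)\le\iota_i,\tag{7}$$

$$\pi\in\partial(P+H_\beta)(\delta),\quad \pi\le\kappa\chi_i,\quad \pi<\beta\ \Longrightarrow\ \delta\le\kappa b_i.\tag{8}$$

For (7), monotonicity of $\varphi(a)/a^2$ gives $P'(a_i/2)\le\kappa^2\varphi(a_i)/(2\Psi a_i)\le\iota_i$. For (8), use $\chi(x)\ge\min\{1,x/b_i\}\chi_i$.

For $\alpha\in[1,4]$, let $\bar x_\alpha\in[\alpha,\alpha+\frac12]$ solve $P'(\bar x_\alpha)=\alpha$. Define

$$f_\alpha(x)=P(x-\bar x_\alpha)-P(\bar x_\alpha)+\alpha x,$$

$$\tilde H_\beta(u)=H_\beta(u+\bar x_{2-\beta})-H_\beta(\bar x_{2-\beta})-\beta u,$$

$$\ell_t(x,u)=f_{\alpha_t}(x)+f_{2-\beta_t}(-u)+\tilde H_{\beta_t}(u).$$

*Growth.* We have $f_\alpha(0)=f_\alpha'(0)=0$ and $0\le f_\alpha''\le1$. Also $f_\alpha''=1$ outside a unit interval contained in $[\frac12,\infty)$. Hence $x^2/6\le f_\alpha(x)\le x^2/2$. The function $\tilde H_\beta$ is convex, $\frac12$-Lipschitz and zero on $[-\frac54,\infty)$. Hence $0\le\tilde H_\beta(u)\le u^2$.

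*Lower modulus.* Take scalars $|m|,|v|\le R$, and put $a=|v|/R$. The second difference of $f_\alpha$ is

$$\int(|v|-|x-m|)_+\,f_\alpha''(x)\,dx.$$

It equals $v^2$ if $R\le\frac14$. For $R>\frac14$, the points with $|x-m|\le|v|/2$ and $|x-\bar x_\alpha|\ge|v|/4$ have measure at least $|v|/2$. Since $P''$ is nondecreasing in $|x|$, the integral is at least

$$\tfrac14v^2P''(a/16)\ge\frac{\kappa^2}{\Psi}R^2\varphi(a/16).$$

Applying this to the larger coordinate of a two-dimensional increment gives the lower bound in (1) with $\tilde\varphi$.

*Upper modulus.* The two $f$ terms together contribute at most $\|v\|^2\le R^2\psi(\|v\|/R)$. On $(0,\infty)$, the function $H_\beta'$ is nondecreasing and $H'_\beta(x)/x$ is nonincreasing, so $H'_\beta$ is subadditive. The scalar second difference of $\tilde H_\beta$ is therefore at most $4|v|H_\beta'(|v|)$.

This second difference vanishes unless $R\ge\frac12$. In that case $H'_\beta(Ra)\le2R\chi(a)$, so it is at most $4R^2\psi(a)$. This gives the upper bound in (1) with $\tilde\psi$.

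### Step 2: Construct the dynamics

An instance is a sequence of *episodes*. In an episode of length $T'$, number the stages $0,\dots,T'-1$ and set:

- $B_t=1$ for all $t$, $A_0=0$, and $A_t=-1$ for $t\ge1$;
- $\alpha_t=4$ for $t<T'-1$, and $\alpha_{T'-1}=2+\omega$ with $\omega\in\{-1,0,1\}$.

Choose $w_t$ so that the *reference trajectory* $x_{t+1}=\bar x_{\alpha_t}$, $u_t=-\bar x_{2-\beta_t}$ is feasible. Then $|w_t|\le12$, and the reference trajectory costs $O(1)$ per stage. Since $A_0=0$, the episodes are decoupled.

Let $e_t$ and $\nu_t$ be the deviations of the state and input from the reference. Then $\nu_0=e_1$, and $\nu_t=e_{t+1}+e_t$ for $t\ge1$. The linear terms $\alpha_te_{t+1}-2\nu_t$ of the stage costs telescope. So the cost of an episode, minus its reference cost, equals

$$\sum_{t=0}^{T'-1}\big[P(e_{t+1})+(P+H_{\beta_t})(\nu_t)\big]+\omega e_{T'}.\tag{9}$$

Stages left over at the end of the horizon form a shorter episode with $\omega=0$ and $\beta_t=0$. It contributes nonnegative regret.

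### Step 3: Show that the end of a window is felt at its start

For a fixed $\xi_0$, consider

$$\min_{\xi_1,\dots,\xi_k}\ \sum_{j=0}^{k-1}(P+H_{\beta_j})(\xi_{j+1}-\xi_j)+\sum_{j=1}^{k-1}P(\xi_j)+G(\xi_k).\tag{10}$$

Here $G$ is convex, and all its subgradients on $(-\infty,\frac12]$ are at most $-\frac12$. All the other terms are finite and convex, so a minimizer has multipliers satisfying

$$\pi_j\in\partial(P+H_{\beta_j})(\xi_{j+1}-\xi_j),\qquad\pi_j=\pi_{j-1}+P'(\xi_j)\ \ (j\ge1),\qquad-\pi_{k-1}\in\partial G(\xi_k).$$

**Lemma 11.** *Let $N_J\ge k$. Suppose that for each $j\ge1$, either $\beta_j=\frac14$, or both $j\le4n_J$ and $\beta_j>\pi_0+j\iota_J$. Then*

$$\xi_1>\tfrac38a_J\qquad\text{or}\qquad\pi_0>\tfrac34\kappa\chi_J.$$

*Proof.* Call a level $l\in\{1,\dots,J-1\}$ *slow* if $n_{l+1}\le\frac32n_l$. For a slow level, (2) gives

$$a_{l+1}\le\tfrac34a_l,\qquad\chi_{l+1}\le\tfrac34\chi_l.\tag{11}$$

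Every other level in that range has $n_l<2(n_{l+1}-n_l)$, so those $n_l$ sum to at most $2n_J$. Let $\mathcal L$ consist of $J$ and the slow levels. Then $\sum_{l\in\mathcal L}n_l\ge N_J/3$.

Suppose both conclusions fail. Step $j\ge1$ passes from $(\xi_j,\pi_{j-1})$ to $(\xi_{j+1},\pi_j)$. Group the steps into phases indexed by $l\in\mathcal L$ in decreasing order. Phase $l$ has $\lceil4n_l\rceil\le5n_l$ steps, so the phases cover all $k-1$ steps.

We claim that phase $l$ starts with $\xi\le\frac38a_l$ and $\pi\le\frac34\kappa\chi_l$, and maintains $\xi\le\frac12a_l$ and $\pi\le\kappa\chi_l$. We argue by induction over the steps.

By (7), a step raises $\pi$ by at most $\iota_l$. The new multiplier satisfies $\pi_j<\beta_j$. This is clear if $\beta_j=\frac14$. Otherwise the step lies in the first phase, where $\pi_j\le\pi_0+j\iota_J$. So (8) applies, and the step raises $\xi$ by at most $\kappa b_l$.

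The total increases during the phase are at most

$$5n_l\iota_l=\tfrac18\kappa\chi_l,\qquad5n_l\kappa b_l=\tfrac18a_l.$$

Thus the bounds persist through the phase. By (11) and the monotonicity of $a_l$ and $\chi_l$, they imply the starting bounds for the next phase.

It follows that $\xi_k\le\frac12$ and $\pi_{k-1}<\frac12$. This contradicts $-\pi_{k-1}\in\partial G(\xi_k)$. ∎

We now choose $J$. Put $C_1=10n_0$, $J_0=I(k)+1$ and $J_1=I(C_1k)$. From $n_{i+1}\le4n_i$ we get $N_{J_0}\le5n_0k$, so $J_1\ge J_0$. We also get $N_{J_1}\ge N_{J_1+1}/5\ge2k$.

Let $J$ maximize $n_i2^{-i}$ over $J_0\le i\le J_1$. Then

$$k\le\sum_{i=J_0}^{J_1}n_i\le n_J2^{-J}\cdot2^{J_1+1}.$$

Squaring and using $n_{J_1}\le C_1k$ gives the last of the following properties. The others follow from $J_0\le J\le J_1$.

$$N_J\ge k,\qquad n_J\le C_1k,\qquad\Phi_J\ge\mathcal R(C_1k),\qquad n_J\Phi_J\ge\frac{k\,\mathcal R(C_1k)}{4C_1}.\tag{12}$$

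### Step 4: Bound the regret of MPC from below

Put $m_J=2\lceil n_J\rceil\le4n_J$. Use episodes of length $T'=m_J+k+1\le Ck$, with $\omega=0$ and

$$\beta_t=\tfrac14\kappa\chi_J+3t\,\iota_J\quad(0\le t\le m_J),\qquad\beta_t=\tfrac14\quad(t>m_J).$$

All terms of (9) are nonnegative, so the reference trajectory is optimal.

Consider the plan made at a time $t\in\{1,\dots,m_J\}$ of an episode. Its window ends before the last stage of that episode. In terms of the planned deviations, set $\xi_j=(-1)^{k-j+1}e_{t+j}$. The planning problem becomes (10), with parameters $\beta_{t+j}$ and

$$G(\xi)=P(\xi)-2\xi+F(\bar x_4-\xi).$$

A convex terminal cost is nondecreasing on $[0,\infty)$, so $G$ meets the subgradient condition.

Suppose that $|\nu_t|\le a_J/4$. By (7),

$$\pi_0\le\beta_t+\iota_J\le(\tfrac14+13\kappa)\kappa\chi_J<\tfrac34\kappa\chi_J.$$

Also $\beta_{t+j}=\beta_t+3j\iota_J>\pi_0+j\iota_J$ for $1\le j\le m_J-t$. Lemma 11 then gives $\xi_1>\frac38a_J$. The closed loop therefore satisfies

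$$|\nu_t|>a_J/4\qquad\text{or}\qquad(-1)^ke_{t+1}>\tfrac38a_J.$$

If the second alternative holds at both $t$ and $t+1$, then $|\nu_{t+1}|=|e_{t+1}+e_{t+2}|>a_J/4$. Hence at least $m_J/2\ge n_J$ of these stages have $|\nu_t|>a_J/4$.

We have $H'_{\beta_t}(x)\ge\kappa\chi_J/4$ for $x\ge\kappa b_J/4$. Each such stage therefore contributes at least $\kappa a_J\chi_J/32=\kappa\Phi_J/(64\Psi)$ to (9). By (12), each episode has regret at least $ck\mathcal R(C_1k)$. There are at least $cT/k$ episodes, which proves part 1.

### Step 5: Bound the regret of every controller from below

Use episodes of length $k+1$, with $\beta_0=0$ and $\beta_t=\frac14$ for $t\ge1$. Draw $\omega=\pm1$ uniformly and independently for each episode. Only the last stage of an episode depends on its $\omega$, so the controller chooses $e_1$ independently of that sign.

Set $\xi_j=-\omega(-1)^{k-j}e_{j+1}$. Then (9) equals $2P(\xi_0)$ plus the objective of (10), with $G(\xi)=P(\xi)-\xi$ and every $\beta_j=\frac14$. Let $\mathcal V(\xi_0)$ be the optimal value of (10). It is convex, and the optimality conditions give $-\pi_0\in\partial\mathcal V(\xi_0)$.

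For any online controller, the conditional expectation of (9) given $e_1$ is at least

$$\tfrac12\mathcal V(e_1)+\tfrac12\mathcal V(-e_1)\ge\mathcal V(0).$$

The offline controller can choose $\xi_0=a_J/4$. At this point $\pi_0>\frac34\kappa\chi_J$. Otherwise (8) would give $\xi_1\le a_J/4+\kappa b_J\le\frac38a_J$, contradicting Lemma 11. Using (7), we obtain

$$2P(\xi_0)+\mathcal V(\xi_0)\le\mathcal V(0)-\big(\tfrac34\kappa\chi_J-2\iota_J\big)\frac{a_J}4\le\mathcal V(0)-c\,\Phi_J.$$

By (12), each episode has expected regret at least $c\mathcal R(C_1k)$. Sum over the $\lfloor T/(k+1)\rfloor$ episodes, and fix a sequence of signs whose regret is at least the average. This proves part 2 and completes the proof of Theorem 10. ∎

## 10. What Remains Open?

- **Constants in the exponent.** The bounds match up to a constant rescaling of $k$. This determines every polynomial exponent, but not the constant inside an exponential rate.
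- **Other growth orders.** The upper bounds hold for all $s\ge1$. The lower bounds are proved for $s=2$, the growth order of [1], and concern the worst case over a class of costs.
- **Constraints and prediction errors.** We assumed finite stage costs and exact predictions. Extending the exchange inequality to the settings of [2] is a natural next step.
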